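# Zero-Sum Filters Orthogonalize: A Johnson–Lindenstrauss Bound for Deep Random CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a deep random convolutional neural network (CNN) do to a dataset when the weights of each filter sum to zero? Nachum, Hązła, Gastpar and Khina reported that the usual ReLU collapse then turns into an expansion, and asked for an explanation. We prove this expansion at finite width, for arbitrary images. For $m$ images of size $n\times n$ and depth $L$, we show that $O(\epsilon^{-2}\log(mnL))$ filters per layer bring the cosine similarity of every pair to within $\epsilon+O(1/\ell)$ of zero, at every layer $\ell$ past an explicit initial depth. The only exceptions are pairs that differ by a global change of brightness and contrast. The rate $1/\ell$ and the initial depth have the optimal order. We also determine how the expansion takes place: orthogonality spreads from the pixels where two images disagree, at linear speed and with an explicit limit shape. Finally, under the standard variance-preserving scaling and at infinite width, the squared norm of a localized image grows like $\ell^{1/(2\pi-1)}$.

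## 1 Introduction

The initialization of a neural network determines the geometry from which training starts. Nachum et al. (2022) studied this geometry for one convolutional layer with i.i.d. Gaussian filters. With a linear activation, the layer preserves cosine similarity, as in the Johnson–Lindenstrauss lemma. With a ReLU, it can only increase the mean similarity, so stacking layers contracts the dataset.

Their paper ends with an observation. If each filter is conditioned to have weights that sum to zero, the deep pre-activations of different images appear to become orthogonal. Such filters are also of practical interest, since they underlie weight standardization (Qiao et al., 2019) and normalizer-free networks (Brock et al., 2021). This leads to the following question.

*Which images does a random zero-sum CNN orthogonalize, after how many layers, and with how many filters?*

For an infinitely wide fully connected network (FNN), a scalar iteration gives the answer. Let
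$$\hat\sigma(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\cos^{-1}\rho)\rho}{\pi}$$
be the dual activation of the ReLU (Cho and Saul, 2009; Daniely et al., 2016). A zero-sum filter removes the mean of the ReLU, and the similarity evolves by
$$\rho\mapsto f(\rho):=\chi\left(\hat\sigma(\rho)-\frac1\pi\right),\qquad \chi:=\frac{\pi}{\pi-1}.\tag{1}$$
Every $\rho<1$ is driven to zero exponentially fast.

A CNN has no such scalar description. Each filter removes only the mean of the patch under it. Whatever variation the signal strength has inside the patch survives, and it creates new correlation between the two images at every layer. The signal strength obeys a nonlinear, non-monotone diffusion, which finite width perturbs at every pixel and every layer. To prove orthogonalization, one must show that this field stays flat even after the accumulated perturbation has become large.

### 1.1 Our Contribution

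Theorem 1 answers the question above. Two non-constant images become nearly orthogonal unless one is a positive multiple of the other plus a constant. The required number of filters has the Johnson–Lindenstrauss form. Depth enters only through its logarithm, so the result covers networks whose depth is exponential in their width.

Theorem 2 describes the transition pixel by pixel. At depth $\ell$, the local similarity is close to zero on the set where the images disagree, dilated by $\ell W$, and close to one outside it. Here $W$ is an explicit convex body. This is a deep counterpart of the shared-boundary theorem of Nachum et al. (2022).

Theorem 3 concerns norms. At infinite width, the network asymptotically conserves a norm with exponent $2+1/(\pi-1)$ across pixels. The Euclidean norm of a localized image grows polynomially.

The main tool is a gradient estimate, Lemma 2. It uses only the fact that each new local variance lies between the arithmetic and quadratic means of its predecessors, and it tolerates arbitrary small relative errors at every step.

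### 1.2 Related Work

Centered weights were proposed by Huang et al. (2017) and Qiao et al. (2019). Brock et al. (2021) derived the variance-preserving gain $\sqrt{2\chi}$ for i.i.d. inputs. Singh and Sreejith (2021) developed a mean-field theory of ReLU FNNs with anti-correlated weights, of which (1) is the extreme case.

Agarwal et al. (2021) and Joudaki et al. (2023) proved orthogonalization for FNNs with centered activations by analyzing the infinite-width kernel. Daneshmand et al. (2021) proved it at finite width for linear FNNs with batch normalization. These settings have no spatial structure.

For CNNs, Xiao et al. (2018) linearized the infinite-width recursion around a spatially constant fixed point. Luo et al. (2016) found a Gaussian effective receptive field of radius $\sqrt\ell$ for gradients. Tamai et al. (2023) observed empirically that perturbations spread ballistically in chaotic CNNs, and related this to absorbing phase transitions. Theorem 2 proves such spreading at finite width and identifies its shape.

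Several of our techniques have classical origins. The front argument follows the comparison method for Fisher–KPP recursions (Weinberger, 1982). A Cole–Hopf substitution for discrete growth was used by Chatterjee (2021), whose theorems require monotonicity. Lemma 2 follows the usual order of parabolic regularity theory, using an inequality of Efron and Stein (1981) and Dembo et al. (2001) to reduce oscillations. Lemma 6 is an analogue of the logarithmic velocity bound of Khanin et al. (2005).

### 1.3 Notation

| Symbol | Meaning |
|---|---|
| $r=2k+1$ | The filter size, with $3\le r\le n$. |
| $B$, $B_j(u)$ | The set $\{-k,\dots,k\}^2$, and the pixels within sup-distance $jk$ of $u$. |
| $P$ | The patch average $Ph(u)=r^{-2}\sum_{t\in B}h(u+t)$. The kernel of $P^j$ is written $P^j(z)$. |
| $\mathcal C$, $\mathcal V$ | $\mathcal C(h,\tilde h)=P(h\tilde h)-Ph\,P\tilde h$ and $\mathcal V(h)=\mathcal C(h,h)$. |
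| $[x]_u$ | The patch of $x$ centered at $u$, minus the mean of all its entries. |
| $\sigma$ | The ReLU. |
| $\gamma$, $p$ | $\gamma=1/(\pi-1)$ and $p=1+\gamma/2$. |
| $G\approx_\eta G'$ | $e^{-\eta}G'\preceq G\preceq e^{\eta}G'$ in the positive semidefinite order. |
| $c$, $C$ | Positive constants that depend only on $r$, unless stated otherwise. |

The *similarity* of two vectors is the cosine of their angle. It is set to $0$ if either vector is zero.

## 2 Setting and Definitions

Images are tensors $x\in\mathbb R^{n\times n\times d}$, and convolutions are cyclic. The *contrast* of $x$ at $u$ is $\|[x]_u\|^2/(r^2d)$.

**Definition 1 (Zero-sum CNN).** A zero-sum filter has i.i.d. $\mathcal N(0,\nu^2)$ entries conditioned to sum to zero. Each layer $F^\ell$ consists of $N$ such filters, and all filters are independent. The pre-activations are
$$X^0=F^0*x,\qquad X^{\ell+1}=F^{\ell+1}*\sigma(X^\ell).$$
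We take $\nu^2=1/(r^2d)$ in layer $0$ and $\nu^2=2\chi/(r^2N)$ afterwards. Similarities do not depend on this choice.

Let $Y^\ell$ be the pre-activations of a second image $y$. We write $\rho_\ell$ for the similarity of $X^\ell$ and $Y^\ell$, and $\rho_\ell(u)$ for that of the channel vectors $X^\ell(u),Y^\ell(u)\in\mathbb R^N$.

**Definition 2 (Separation).** Let $R\ge0$ be an integer and let $\theta\in(0,1]$. Images $x,y$ are *$(R,\theta)$-separated* if, for every $u$, the similarity of $([x]_v)_{v\in B_R(u)}$ and $([y]_v)_{v\in B_R(u)}$ is at most $1-\theta$.

If $y-\lambda x$ is constant for some $\lambda>0$, then $Y^\ell=\lambda X^\ell$ for all $\ell$. Every other pair of non-constant images is $(n,\theta)$-separated for some $\theta>0$. Indeed, patches overlap, so $[y-\lambda x]_v=0$ for all $v$ forces $y-\lambda x$ to be constant.

Given the preceding layers, each channel of $(X^\ell(u),Y^\ell(u))$ is a centered Gaussian pair. Write its covariance as
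$$G_\ell(u)=\begin{pmatrix}q_\ell&K_\ell\\K_\ell&\tilde q_\ell\end{pmatrix}(u).$$
For any such field $G$, set $s=\sqrt q$, $\tilde s=\sqrt{\tilde q}$ and $\bar\rho=K/(s\tilde s)$, with $0/0=0$.

**Definition 3 (Orbits).** The field $\Gamma G$ has entries
$$q'=Pq+\gamma\mathcal V(s),\qquad \tilde q'=P\tilde q+\gamma\mathcal V(\tilde s),\qquad K'=P\big(s\tilde sf(\bar\rho)\big)+\gamma\,\mathcal C(s,\tilde s).\tag{2}$$
A sequence $G_0,\dots,G_L$ is an *$\eta$-orbit* if $G_{\ell+1}(u)\approx_\eta\Gamma G_\ell(u)$ for all $u$ and all $\ell<L$.

## 3 Main Results

We state the results here and prove them in the appendix. Throughout, $L\ge3$ and $\epsilon,\delta\in(0,1/2)$.

**Lemma 1.** *Fix $m$ images and $\eta\in(0,1/2]$, and let $N\ge C\eta^{-2}\log(mnL/\delta)$. With probability at least $1-\delta$, the following holds for every pair. The sequence $G_0,\dots,G_L$ is an $\eta$-orbit, and the Gram matrix $\widehat G_\ell(u)$ of $X^\ell(u)/\sqrt N$ and $Y^\ell(u)/\sqrt N$ satisfies $\widehat G_\ell(u)\approx_\eta G_\ell(u)$ for all $u$ and $\ell\le L$.*

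The errors are relative, so the lemma applies to arbitrarily small angles. The remaining arguments are deterministic and allow $\eta L$ to be arbitrarily large.

### 3.1 Orthogonalization

**Theorem 1.** *Fix $m$ non-constant images, and let*
$$N\ge C\epsilon^{-2}\log\frac{mnL}{\delta}.$$
*With probability at least $1-\delta$, no pre-activation tensor vanishes up to layer $L$, and every $(R,\theta)$-separated pair satisfies*
$$|\rho_\ell|\le\epsilon+\frac C\ell\qquad\text{whenever}\qquad C\Big(R+\log\frac2\theta\Big)\le\ell\le L.$$

**Remark 1.** The terms $R$, $\log(1/\theta)$ and $1/\ell$ have the optimal order, as does the factor $\epsilon^{-2}$. Appendix D gives examples. In particular, the exponential rate of FNNs fails for CNNs when the bound must be uniform in the image size.

The obstacle to orthogonality in (2) is the term $\mathcal C(s,\tilde s)$. Because $\pi>3$, the variances of an $\eta$-orbit satisfy
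$$e^{-\eta}Pq_j\le q_{j+1}\le e^{\eta}(Pq_j^2)^{1/2};\tag{3}$$
see Lemma 3(a). The next lemma shows that (3) alone controls this term. Define
$$A_Th(v)=\frac1T\sum_{u\in\mathbb Z^2}e^{-|u-v|/\sqrt T}h(u).$$

**Lemma 2.** *Let $\ell\ge2$ and $\eta\in[0,1/2]$. Let $q_0,\dots,q_\ell$ be bounded nonnegative functions on $\mathbb Z^2$ that satisfy (3). Let $T$ be the largest power of $4$ with $2T\le\min(\ell,1/\eta)$. Then, pointwise,*
$$q_\ell+T\,\mathcal V(\sqrt{q_{\ell-1}})\le C A_Tq_\ell .$$
*For periodic functions, summing over a period gives*
$$\sum_u\mathcal V(\sqrt{q_{\ell-1}})(u)\le C\Big(\eta+\frac1\ell\Big)\sum_uq_\ell(u).\tag{4}$$

### 3.2 Images That Differ Locally

The term $R$ in Theorem 1 is a travel time, whose speed we now identify. For $v\in\mathbb R^2$, let
$$I(v)=\sup_{\lambda\in\mathbb R^2}\Big(\langle\lambda,v\rangle-\log\frac1{r^2}\sum_{t\in B}e^{\langle\lambda,t\rangle}\Big),\qquad W=\Big\{v:I(v)\le\log\frac{\pi}{\pi-1}\Big\}.$$
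The set $W$ is a symmetric convex body. It lies in the open square $(-k,k)^2$, since $I\ge\log r>\log\chi$ on the boundary of that square. Sums of sets below are taken modulo $n$.

**Theorem 2.** *Let $\kappa\ge2$, and let the contrasts of $x$ and $y$ lie in $[1/\kappa,\kappa]$ at every pixel. Let $D$ be the set of pixels where $[x]_u\ne[y]_u$. Let $D'\subseteq D$ be the set where these patches have similarity at most $1-1/\kappa$. There is $C=C(r,\kappa,\epsilon)$ such that, if $N\ge C(\log L)^{12}\log(nL/\delta)$, then with probability at least $1-\delta$, for all $1\le\ell\le L$,*
$$\rho_\ell(u)\ge1-Ce^{-\ell/C}\qquad\text{for all }u\notin D+(1+\epsilon)\ell W,$$
$$|\rho_\ell(u)|\le\frac C\ell+C(\log L)^2\sqrt{\frac{\log(nL/\delta)}N}\qquad\text{for all }u\in D'+(1-\epsilon)\ell W.$$

**Example 1.** Change one pixel of an image, in such a way that the contrast bounds hold and $D'\neq\emptyset$. The decorrelated region at depth $\ell$ is then asymptotically $\ell W$. For $3\times3$ filters, it advances about $0.68$ pixels per layer along the axes, while the full receptive field advances one pixel per layer.

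### 3.3 Norms of Localized Images

Let $x$ be a nonzero, finitely supported image on $\mathbb Z^2$. For fixed $\ell$, Lemma 1 on a large torus shows that $\|X^\ell(u)\|^2/N$ converges in probability as $N\to\infty$. The limit is $q_\ell(u)$, computed from (2) without errors.

**Theorem 3.** *In this limit, $\sum_uq_\ell(u)^p$ converges to a positive number as $\ell\to\infty$. Moreover, with constants that also depend on $x$,*
$$c\,\ell^{1/(2\pi-1)}\le\sum_uq_\ell(u)\le C\,\ell^{1/(2\pi-1)}\qquad(\ell\ge1).$$

Changing the gain multiplies the norm by an exponential in $\ell$. Hence no fixed gain preserves the Euclidean norm of a localized image.

## 4 Discussion

### 4.1 Zero-Sum Filters versus Batch Normalization

Nachum et al. (2022) also asked why batch normalization appears to act similarly. Both operations remove the mean of the ReLU. Accordingly, the slopes $f'(1)=\chi$ and $f'(0)=\chi/2$ equal two of the large-batch rates computed by Yang et al. (2019).

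There is also a difference. A zero-sum filter subtracts a mean taken from the patch itself, and the result obeys the maximum principle contained in (3). Batch recentering subtracts a mean taken from other inputs, and Nachum et al. (2024) observed that it can isolate a single outlier. Our theorems resolve the zero-sum part of the question and make no claim about batch normalization.

### 4.2 Future Work

We do not know whether the factor $\log n$ in Theorem 1 can be removed. The power of $\log L$ in Theorem 2 has not been optimized. It would also be interesting to extend Theorem 2 to images with monochromatic regions, where the signal and the disagreement must spread together.

## A Proof of Lemma 1

Condition on the layers before $\ell$. A zero-sum filter is the projection of an i.i.d. Gaussian filter onto the zero-sum subspace. Applying it to a patch is therefore the same as applying an i.i.d. filter to the centered patch.

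Fix $a\in\mathbb R^2$. For channel $i$, put $\xi_i=\sqrt2\,(a_1\sigma(X_i^\ell)+a_2\sigma(Y_i^\ell))$. These are i.i.d. random fields, and
$$a^\top G_{\ell+1}a=\chi\Big[\frac1N\sum_iP\xi_i^2-\Big(\frac1N\sum_iP\xi_i\Big)^2\Big].\tag{5}$$
For a centered Gaussian pair $(X,Y)$ with covariance $G$, we have $2\mathbb E\sigma(X)\sigma(Y)=s\tilde s\hat\sigma(\bar\rho)$ and $\sqrt2\,\mathbb E\sigma(X)=s/\sqrt\pi$. Comparing with (2) gives
$$a^\top(\Gamma G_\ell)a=\chi\big[P\mathbb E\xi^2-(P\mathbb E\xi)^2\big].\tag{6}$$

After rescaling $X,Y$ and changing the overall sign, $\xi$ at a given pixel equals $\sqrt2(\sigma(X)\pm\sigma(Y))$.

For the plus sign, $|\xi|\le\sqrt2(|X|+|Y|)$, $\mathbb E\xi^2\ge s^2+\tilde s^2$ and $(\mathbb E\xi)^2=(s+\tilde s)^2/\pi$.

For the minus sign, $|\xi|\le\sqrt2|X-Y|$. The bounds $\rho\le\hat\sigma(\rho)\le(1+\rho)/2$, also used by Nachum et al. (2022), give
$$\tfrac12\mathbb E(X-Y)^2\le\mathbb E\xi^2\le\mathbb E(X-Y)^2,\qquad(\mathbb E\xi)^2=\frac{(s-\tilde s)^2}\pi\le\frac{\mathbb E\xi^2}\pi.\tag{7}$$

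In both cases, $(\mathbb E\xi)^2\le\frac2\pi\mathbb E\xi^2$ and the sub-Gaussian norm satisfies $\|\xi\|_{\psi_2}^2\le C\mathbb E\xi^2$.

Fix $u$ and put $M=P\mathbb E\xi^2(u)$. Then (6) is at least $cM$. The triangle inequality gives $\|P\xi^2(u)\|_{\psi_1}\le CM$ and $\|P\xi(u)\|_{\psi_2}\le C\sqrt M$. By the Bernstein and Hoeffding inequalities (Vershynin, 2018, Ch. 2), (5) equals (6) up to relative error $\eta/10$, except with probability $4e^{-cN\eta^2}$.

Apply this to two vectors that are orthonormal for $\Gamma G_\ell(u)$, and to their sum. Polarization gives $G_{\ell+1}(u)\approx_\eta\Gamma G_\ell(u)$. If $\Gamma G_\ell(u)$ is singular, each of its null vectors has $M=0$ and is almost surely a null vector of $G_{\ell+1}(u)$. It then suffices to argue on a complement.

The same argument with $a_1X+a_2Y$, without the squared mean, handles $\widehat G_\ell(u)$. A union bound over pairs, pixels and layers finishes the proof. ∎

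## B Properties of One Layer

For a field $G$ and $\lambda\ge0$, define
$$\Delta^\lambda=q-2\lambda K+\lambda^2\tilde q,\qquad w=\min_{\lambda\ge0}\Delta^\lambda=q\,(1-\bar\rho_+^2),\qquad g(u)=\max_{t\in B}\Big|\frac{q(u+t)}{Pq(u)}-1\Big|,$$
with $g(u)=0$ if $Pq(u)=0$. Then $g\le r^2$ and
$$c\,g^2Pq\le\mathcal V(s)\le g^2Pq.\tag{8}$$
To see this, normalize $Pq(u)=1$. The upper bound follows from $|s-1|\le|q-1|$. For the lower bound, values of $s$ in the patch are at most $r$ and differ by at most $2r\sqrt{\mathcal V(s)}$.

If $G\approx_\eta G'$, then $q,\tilde q,\Delta^\lambda,w$ agree with their primed versions up to factors $e^{\pm\eta}$. Since $\pm(G-G')\preceq(e^\eta-1)G'$, we also have
$$|K-K'|\le C\eta\,s'\tilde s',\qquad|\bar\rho-\bar\rho'|\le C\eta.\tag{9}$$

**Lemma 3.** *Let primes refer to $\Gamma G$, and put $\chi_r=\chi\big(1-\frac1{\pi r^2}\big)<\chi$.*

- *(a) $Pq\le q'\le\min\{(Pq^2)^{1/2},\ \chi_rPq\}$.*
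- *(b) $\frac12P\Delta^\lambda\le(\Delta^\lambda)'\le\chi P\Delta^\lambda$.*
- *(c) For each $\mu\in(0,\chi)$ there is $\theta_\mu\in(0,1)$ such that $w'\ge\mu P\min(w,\theta_\mu q)$.*
- *(d) For each $\theta\in(0,1)$ there is $\beta<1$ such that, if $w\ge\theta q$ on $B_1(u)$, then $|K'|\le\beta P|K|+\gamma\sqrt{\mathcal V(s)\mathcal V(\tilde s)}$ at $u$.*
- *(e) $|(q')^p-Pq^p|\le Cg^3(Pq)^p$.*

*Proof.* (a) The lower bound is immediate from (2). For the upper bounds, normalize $Pq=1$ and put $z=Ps\in[1/r,1]$. Then $q'=\chi(1-z^2/\pi)\le\chi_r$. Hölder's inequality $Ps^2\le(Ps)^{2/3}(Ps^4)^{1/3}$ gives $(Pq^2)^{1/2}\ge1/z$. Since $\pi>3$, the function $z(1-z^2/\pi)$ increases on $[0,1]$ to the value $1/\chi$. Hence $q'\le1/z$.

(b) This is (6) and (7) with $a=(1,-\lambda)$.

(c) The function $f$ is increasing and strictly convex, with $f(0)=0$, $f(1)=1$ and $f'(1)=\chi$. For every $\lambda\ge0$,
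$$(\Delta^\lambda)'=P\big(q-2\lambda s\tilde sf(\bar\rho)+\lambda^2\tilde q\big)+\gamma\mathcal V(s-\lambda\tilde s)\ge P\big(q\,(1-f(\bar\rho_+)^2)\big).$$
The function $z\mapsto1-f(\sqrt{1-z})^2$ is increasing on $[0,1]$, vanishes at $0$, and has slope $\chi$ there. It is therefore at least $\mu\min(z,\theta_\mu)$ for a suitable $\theta_\mu$. Take $z=1-\bar\rho_+^2$.

(d) On $B_1(u)$ we have $\bar\rho\le\sqrt{1-\theta}$. The ratio $f(\rho)/\rho$ is positive and increases strictly to $1$. Thus $|f(\bar\rho)|\le\beta|\bar\rho|$ with $\beta<1$. Apply Cauchy–Schwarz to $\mathcal C(s,\tilde s)$.

(e) Normalize $Pq=1$ and put $V=P(q-1)^2$. Taylor expansion gives $\mathcal V(s)=V/4+O(g^3)$, and hence
$$(q')^p=1+\frac{p\gamma}4V+O(g^3),\qquad Pq^p=1+\frac{p(p-1)}2V+O(g^3).$$
The quadratic terms agree by the choice of $p$. When $g\ge1/2$, the claim follows from boundedness. ∎

The strict gap between $\chi_r$ in (a) and $\chi$ in (c) makes small angles grow, however rough the field $q$ is.

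**Lemma 4.** *There are $a>1$, $\theta_*\in(0,1)$ and $\eta_0>0$, depending only on $r$, with the following property. In an $\eta$-orbit with $\eta\le\eta_0$, if $w_\ell\ge\theta q_\ell$ on $B_j(u)$, then*
$$w_{\ell+j}(u)\ge\min(a^j\theta,\theta_*)\,q_{\ell+j}(u).$$

*Proof.* Choose $\mu\in(\chi_r,\chi)$ and $\eta_0$ so that $a:=e^{-2\eta_0}\mu/\chi_r>1$, and set $\theta_*=\theta_\mu$. Parts (a) and (c) of Lemma 3 give $w_{\ell+1}\ge a\min(\theta,\theta_*)q_{\ell+1}$ on $B_{j-1}(u)$. Now iterate. ∎

From here on, $\beta$ is the constant of Lemma 3(d) for $\theta_*$.

## C Proof of Lemma 2

Let $S_j=v+t_1+\dots+t_j$, where the $t_i$ are independent and uniform on $B$. We use three standard facts. For the first two, see Lawler and Limic (2010, Ch. 2).

- **Gaussian upper bound.** $P^j(z)\le Cj^{-1}e^{-c|z|^2/j}$ for $j\ge1$.
- **Local central limit theorem.** For each $\Lambda$, we have $P^j(z)\ge c_\Lambda/j$ whenever $|z|\le\Lambda\sqrt j$ and $j$ is large enough.
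- **Variance contraction** (Efron and Stein, 1981; Dembo et al., 2001). For $i\le j$,
$$\operatorname{Var}\mathbb E[h(S_j)\mid S_i]\le\frac ij\operatorname{Var}h(S_j).\tag{10}$$
This follows from the Hoeffding decomposition and the inequality $\binom ie\le\frac ij\binom je$ for $e\ge1$.

Iterating (3) gives
$$e^{-\eta i}P^iq_j\le q_{j+i}\le e^{\eta i}(P^iq_j^2)^{1/2}.\tag{11}$$
We first treat pixels whose value is not much smaller than the values in their past.

**Lemma 5.** *Assume (3) and $q_\ell(v)>0$, and put $Z_j=q_{\ell-j}(S_j)/q_\ell(v)$. If $\mathbb EZ_\tau^4\le A$ for an integer $1\le\tau\le\min(\ell,1/\eta)$, then $g_{\ell-1}(v)\le C_A\tau^{-1/2}$.*

*Proof.* For $i\le j\le\tau$, write $\zeta=\eta j\le1$. By (11),
$$e^{-\zeta}\,\mathbb E[Z_j\mid S_i]\le Z_i\le e^\zeta\,\mathbb E[Z_j^2\mid S_i]^{1/2}.\tag{12}$$
In particular, $\mathbb EZ_j\le e^\zeta$, $\mathbb EZ_j^2\ge e^{-2\zeta}$ and $\mathbb EZ_j^4\le e^4A$. Put $e_j=\mathbb E(Z_j^2-1)^2$.

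*Step 1: $e_j$ is small at small scales.* By (12), (10) and Hölder's inequality $\mathbb EZ^2\le(\mathbb EZ)^{2/3}(\mathbb EZ^4)^{1/3}$,
$$\mathbb EZ_i^4\le e^{4\zeta}\Big((\mathbb EZ_j^2)^2+\frac ij\mathbb EZ_j^4\Big)\le e^{6\zeta}\Big((\mathbb EZ_j^4)^{2/3}+\frac ije^4A\Big).$$
Let $M(x)=\max_{0\le i\le x\tau}\mathbb EZ_i^4$, so that $1\le M(x)\le e^4A$. Taking $j=\lfloor x\tau\rfloor$ gives
$$M(x^2)\le(1+C_Ax)M(x)^{2/3}\qquad(0<x\le1/2).$$
Hence $M(x)\to1$ as $x\to0$, at a rate that depends only on $A$. Also, $e_j\le\mathbb EZ_j^4-1+4\zeta$. So for every $\epsilon_0\in(0,1)$ there is $x_0=x_0(A,\epsilon_0)>0$ such that $e_j\le\epsilon_0$ and $\eta j\le\epsilon_0$ for all $j\le x_0\tau$.

*Step 2: $e_j$ decays like a power.* Let $j\le x_0\tau$ and $H=Z_j-1$. Both $\mathbb EH^2$ and $\mathbb EH^4$ are at most $e_j$. We have $\mathbb EH\le2\zeta$ and $2\mathbb EH+\mathbb EH^2\ge-2\zeta$. Thus $\mathbb EZ_j$ and $\mathbb EZ_j^2$ both equal $1+O(e_j+\zeta)$.

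By (12) and the inequality $z^2-1\ge2(z-1)$,
$$2\big(e^{-\zeta}\mathbb E[Z_j\mid S_i]-1\big)\le Z_i^2-1\le e^{2\zeta}\mathbb E[Z_j^2\mid S_i]-1.$$
The two outer expressions have mean $O(e_j+\zeta)$. By (10), they have variance $O(ie_j/j)$. Hence, with an absolute constant $C_1$,
$$e_i\le C_1\Big(\frac ije_j+e_j^2+\zeta^2\Big).$$
Choose an integer $b\ge2$, and then $\epsilon_0$, so that $C_1(1/b+2\epsilon_0)\le b^{-3/4}$. If $x_0\tau<1$, the lemma follows from $g\le r^2$. Otherwise, let $\tau'$ be the largest power of $b$ that is at most $x_0\tau$. Since $\zeta\le\epsilon_0j/\tau'$, downward induction gives
$$e_j\le\epsilon_0(j/\tau')^{3/4}\qquad\text{for }j=\tau',\ \tau'/b,\ \dots,\ 1.$$

*Step 3: summing over scales.* Let $i$ be a power of $b$ with $j=bi\le\tau'$, and put $D_i=Z_i-\mathbb E[Z_j\mid S_i]$. The inequality $\sqrt z\le(1+z)/2$ gives
$$\mathbb E[Z_j^2\mid S_i]^{1/2}\le\mathbb E[Z_j+H^2/2\mid S_i].$$
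So (12) implies $|D_i|\le C\,\mathbb E[H^2+\zeta Z_j\mid S_i]$. Since $\mathbb E|H|^{8/3}\le2e_j$,
$$\|D_i\|_{4/3}\le C(e_j^{3/4}+\zeta)\le C(i/\tau')^{9/16}.$$

Fix $t\in B$ and let $\varphi_i=\mathbf 1\{t_i=t\}-r^{-2}$. For any function $h$, exchangeability of the steps and Hölder's inequality give
$$|\mathbb E\,h(S_i)\varphi_1|=\Big|\mathbb E\,h(S_i)\frac{\varphi_1+\dots+\varphi_i}i\Big|\le Ci^{-1/2}\|h(S_i)\|_{4/3}.$$
By the Markov property, $\mathbb ED_i\varphi_1=\mathbb EZ_i\varphi_1-\mathbb EZ_{bi}\varphi_1$. Telescoping over powers of $b$ yields
$$|\mathbb EZ_1\varphi_1|\le C\tau'^{-1/2}+C\sum_ii^{-1/2}(i/\tau')^{9/16}\le C_A\tau^{-1/2}.$$
Finally,
$$\mathbb EZ_1\varphi_1=\frac{q_{\ell-1}(v+t)-Pq_{\ell-1}(v)}{r^2q_\ell(v)},$$
and (3) gives $q_\ell(v)\le er\,Pq_{\ell-1}(v)$. ∎

*Proof of Lemma 2.* We work at $v=0$. For $\tau\le T$, define
$$M_\tau=\sup\big\{e^{-|u|/\sqrt\tau}q_{\ell-j}(u):u\in\mathbb Z^2,\ 0\le j\le\tau\big\}.$$

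*Step 1: $M_T\le CA_Tq_\ell(0)$.* Put $\omega(u)=e^{-|u|/\sqrt T}$ and $\Sigma=\sum\omega q_\ell$. For $1\le j\le2T$, put $h_j=q_{\ell-2T+j}$ and $b_j=\sup\omega h_j$.

Jensen's inequality gives $P^i\omega\ge c\,\omega$ for $i\le2T$. The lower bound in (11) then gives $\sum\omega h_j\le C\Sigma$, and in particular $b_1\le C\Sigma$.

For $j\ge2$, let $i=\lfloor j/2\rfloor$. The upper bound in (11) and the Gaussian upper bound give
$$\omega(u)^2h_j(u)^2\le e^2\sum_zP^{j-i}(u-z)\,e^{2|u-z|/\sqrt T}\,\omega(z)^2h_i(z)^2\le\frac Cj\,b_i\Sigma.$$
Thus $(jb_j)^2\le C\Sigma\cdot ib_i$, and induction gives $jb_j\le C\Sigma$. Hence $M_T=\max_{T\le j\le2T}b_j\le C\Sigma/T$. This also bounds $q_\ell(0)$, which is at most $M_T$.

*Step 2: decay near a small value.* We claim that there are $c_0>0$ and $\tau_0\ge4$ such that, for powers of four $\tau\in[\tau_0,T]$,
$$q_\ell(0)\le c_0M_\tau\quad\Longrightarrow\quad M_{\tau/4}\le M_\tau/4.$$
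Normalize $M_\tau=1$, put $h=q_{\ell-\tau}$, and let $j\le\tau/4$.

If $|u|\ge2\sqrt\tau$, then $e^{-2|u|/\sqrt\tau}q_{\ell-j}(u)\le e^{-2}<1/4$.

If $|u|<2\sqrt\tau$, we use
$$q_{\ell-j}(u)^2\le e^2\sum_zP^{\tau-j}(u-z)h(z)^2,\qquad h(z)\le e^{|z|/\sqrt\tau}.$$
For a large constant $\Lambda$, the terms with $|z|>\Lambda\sqrt\tau$ contribute at most $1/32$, by the Gaussian upper bound. For the other terms, the local central limit theorem gives $P^{\tau-j}(u-z)h(z)\le C_\Lambda P^\tau(z)$ once $\tau\ge\tau_0$. They therefore contribute at most $e^2C_\Lambda P^\tau h(0)\le e^3C_\Lambda c_0$. This is at most $1/32$ for small $c_0$. So $q_{\ell-j}(u)\le1/4$, which proves the claim.

*Step 3: stopping.* Go through $\tau=T,T/4,\dots$ and stop as soon as $\tau<\tau_0$ or $q_\ell(0)>c_0M_\tau$. By Step 2, the stopping scale satisfies $M_\tau/\tau\le M_T/T$.

In the first case, $\mathcal V(s_{\ell-1})(0)\le Pq_{\ell-1}(0)\le eq_\ell(0)\le CM_\tau/\tau$.

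In the second case, $Z_\tau\le c_0^{-1}e^{|S_\tau|/\sqrt\tau}$, so $\mathbb EZ_\tau^4\le C$. Lemma 5 and (8) give $\mathcal V(s_{\ell-1})(0)\le Cq_\ell(0)/\tau\le CM_\tau/\tau$.

In both cases $T\,\mathcal V(s_{\ell-1})(0)\le CM_T$, and Step 1 gives the pointwise bound. The kernel of $A_T$ has total mass at most $C$, which gives (4). ∎

## D Proof of Theorem 1

Apply Lemma 1 with $\eta=c\epsilon$, where $c$ is small enough that $\eta\le\eta_0$ and $e^\eta\beta\le\beta':=(1+\beta)/2$. Put $Q_\ell=\sum_uq_\ell(u)$, and define $\tilde Q_\ell$ likewise. The images are non-constant and $Q_{\ell+1}\ge e^{-\eta}Q_\ell$, so no pre-activation tensor vanishes.

*The images separate at every pixel.* Fix $u$. By $(R,\theta)$-separation, for every $\lambda\ge0$,
$$\sum_{B_R(u)}\Delta_0^\lambda\ge\theta\sum_{B_R(u)}q_0.$$
The kernel of $P^R$ at $u$ is supported on $B_R(u)$, where it lies between $r^{-2R}$ and $1$. Parts (a) and (b) of Lemma 3 give
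$$\Delta_R^\lambda(u)\ge(2e^\eta r^2)^{-R}\,\theta\sum_{B_R(u)}q_0,\qquad q_R(u)\le(e^\eta\chi)^R\sum_{B_R(u)}q_0.$$
Minimizing over $\lambda$ yields $w_R\ge C^{-R}\theta q_R$ everywhere. By Lemma 4, there is $1\le\ell_0\le C(R+\log(2/\theta))$ such that $w_\ell\ge\theta_*q_\ell$ everywhere for all $\ell\ge\ell_0$.

*The similarity contracts.* Let $\alpha_\ell=\sum_u|K_\ell(u)|/(Q_\ell\tilde Q_\ell)^{1/2}\le1$. For $\ell\ge\ell_0$, sum Lemma 3(d) over the pixels. By (9), Cauchy–Schwarz and (4),
$$\alpha_{\ell+1}\le e^\eta\beta\,\alpha_\ell+\gamma\Big(\frac{\sum\mathcal V(s_\ell)}{Q_{\ell+1}}\cdot\frac{\sum\mathcal V(\tilde s_\ell)}{\tilde Q_{\ell+1}}\Big)^{1/2}+C\eta\le\beta'\alpha_\ell+C\Big(\eta+\frac1\ell\Big).$$
For $\ell\ge2\ell_0$, iterating from layer $\lceil\ell/2\rceil$ gives $\alpha_\ell\le C(\eta+1/\ell)$.

Finally, $\sum_u\widehat G_\ell(u)\approx_\eta\sum_uG_\ell(u)$, so (9) gives $|\rho_\ell|\le\alpha_\ell+C\eta$. Taking $c$ small completes the proof. ∎

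**Examples for Remark 1.**

*The term $R$.* Take two images as in Theorem 2 that differ in one pixel, with $D'\ne\emptyset$. They are $(n,c_\kappa/n^2)$-separated. Their outputs agree outside $O(\ell^2)$ pixels, and as $N\to\infty$ all local variances stay in $[1/\kappa,\kappa]$ by (3). Hence $\rho_\ell\ge1/2$ for $1\le\ell\le c_\kappa n$.

*The term $\log(1/\theta)$.* Rescale so that $Q_0=\tilde Q_0$, and let $1-\theta$ be the similarity of the full arrays of centered patches. Parts (a) and (b) of Lemma 3 give $1-\rho_\ell\le C^{\ell+1}\theta$.

*The rate $1/\ell$.* Let $d=4$, $x_u=h(u)(1,-1,0,0)$ and $y_u=h(u)(0,0,1,-1)$. Take $h=\sqrt2$ on the left half of the image and $h=0$ on the right half. This pair is $(0,1)$-separated.

As $N\to\infty$, (2) and (3) give $s_\ell=\tilde s_\ell\le1$, $K_\ell\ge0$ and $K_{\ell+1}\ge\gamma\mathcal V(s_\ell)$. Let $n$ be a large constant multiple of $\sqrt\ell$. By (11), $s_\ell\ge3/4$ in the middle of the left half and $s_\ell\le1/4$ in the middle of the right half. By Cauchy–Schwarz, each row then contributes at least $c/n$ to $\sum\mathcal V(s_\ell)$. Therefore $\rho_{\ell+1}\ge c/n^2\ge c'/\ell$.

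*The factor $\epsilon^{-2}$.* Take $h$ constant instead. Given the earlier layers, $\rho_\ell$ is the uncentered sample correlation of $N$ i.i.d. Gaussian pairs. It fluctuates on the scale $N^{-1/2}$ when it is near zero.

## E Proof of Theorem 2

Constants in this section may depend on $\kappa$ and $\epsilon$. We extend all fields periodically to $\mathbb Z^2$. Apply Lemma 1 with $\eta=C\sqrt{\log(nL/\delta)/N}$. The hypothesis on $N$ makes $\eta(\log L)^6$ as small a constant as we need. By (11),
$$\kappa^{-1}e^{-\eta\ell}\le q_\ell,\ \tilde q_\ell\le\kappa e^{\eta\ell}.\tag{13}$$
We need a gradient bound at every pixel, including those that carry little of the total norm.

**Lemma 6.** *For $1\le\ell<L$, we have $\sup_vg_\ell(v)\le C(\ell^{-1/2}+\sqrt\eta\log L)$. The same holds for the second image.*

*Proof.* For $\ell\le2/\eta$, apply Lemma 5 at layer $\ell+1$ with $\tau=\lfloor\min(\ell,1/\eta)\rfloor$. By (13), $Z_\tau$ is bounded. This gives $g_\ell\le C(\ell^{-1/2}+\sqrt\eta)$.

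Now let $\ell>2/\eta$. Assume inductively that $g_j\le A\sqrt\eta\log L$ for $\ell/2\le j<\ell$, where $A$ is a large constant. Put $U_j=q_j^p$ for $j\le\ell$, and define $U_{\ell+1}=PU_\ell$. If $\eta(\log L)^6$ is small in terms of $A$, Lemma 3(e) gives
$$\Big|\log\frac{U_{j+1}}{PU_j}\Big|\le p\eta+C(A\sqrt\eta\log L)^3\le2\eta\qquad(\ell/2\le j\le\ell).\tag{14}$$

Let $\tau$ be a power of two in $(\ell/4,\ell/2]$. Start the walk $S$ at $v$ and put $Z_j=U_{\ell+1-j}(S_j)/U_{\ell+1}(v)$ for $j\le\tau$. Define a tilted law $\mathbb Q$ as follows: at step $j$, from position $u$, choose the increment $t$ with probability proportional to $U_{\ell+1-j}(u+t)$.

By (14), the density of $\mathbb Q$ on the first $j$ steps is at most $e^{2\eta j}Z_j$, and $\mathbb EZ_j\le e^{2\eta j}$. By (13) and $\eta\ell>2$, we also have $Z_\tau\le e^{C\eta\tau}$.

Fix $t\in B$, let $\varphi_i$ be as in Lemma 5, and put $y_j=\mathbb E_{\mathbb Q}(\varphi_1+\dots+\varphi_j)/j$. For $2j\le\tau$, let $\Phi=\sum_{i\le j}(\varphi_i-\varphi_{i+j})$. Then $\mathbb E_{\mathbb Q}\Phi=2j(y_j-y_{2j})$.

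Swapping the steps $t_i$ and $t_{i+j}$ leaves $Z_{2j}$ unchanged and flips the sign of the $i$-th term of $\Phi$. Averaging over all such swaps gives $\mathbb E[Z_{2j}e^{\lambda\Phi}]\le e^{j\lambda^2/2}\,\mathbb EZ_{2j}$. With $\lambda=\pm\sqrt\eta$, Jensen's inequality yields
$$e^{2j\lambda(y_j-y_{2j})}\le\mathbb E_{\mathbb Q}e^{\lambda\Phi}\le e^{9\eta j}.$$
So $|y_j-y_{2j}|\le5\sqrt\eta$.

At the top scale, the bound on $Z_\tau$ and Hoeffding's lemma give $e^{\lambda\tau y_\tau}\le e^{C\eta\tau}$, so $|y_\tau|\le C\sqrt\eta$. Summing over the dyadic scales gives $|y_1|\le C\sqrt\eta\log L$. Since
$$y_1=r^{-2}\Big(\frac{U_\ell(v+t)}{PU_\ell(v)}-1\Big),$$
we obtain $g_\ell(v)\le C\sqrt\eta\log L$. This constant does not depend on $A$, which closes the induction. ∎

We also use the local form of Cramér's theorem. It states that $P^j(z)\le e^{-jI(z/j)}$ always, and that $P^j(z)=e^{-jI(z/j)+o(j)}$ uniformly over lattice points with $z/j$ in a compact subset of $(-k,k)^2$.

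**Outside the front.** We have $\Delta_0^1\le4\kappa\mathbf 1_D$. By convexity, $I\ge(1+\epsilon)\log\chi$ outside $(1+\epsilon)W$. The kernel $P^\ell$ is supported on at most $(r\ell)^2$ points. For $u\notin D+(1+\epsilon)\ell W$, Lemma 3(b) therefore gives
$$\Delta^1_\ell(u)\le(e^\eta\chi)^\ell P^\ell\Delta_0^1(u)\le4\kappa(r\ell)^2e^{\eta\ell}\chi^{-\epsilon\ell}.$$
Apply the inequality $2s\tilde s(1-\bar\rho)\le\Delta^1$ to $\widehat G_\ell(u)$, and use (13). This gives $1-\rho_\ell(u)\le C\ell^2e^{2\eta\ell}\chi^{-\epsilon\ell}$, which is at most $Ce^{-\ell/C}$ for small $\eta$.

**Inside the front.** Fix $u_0\in D'$ and a pixel $u\in u_0+(1-\epsilon)\ell W$. We may assume that $\ell$ exceeds a large constant.

*Step 1: a small disagreement travels at nearly full speed.* Put $\mu_1=\chi^{1-\epsilon/8}$. Fix $\mu\in(\mu_1,\chi)$, and take $\eta$ small enough that $e^{-\eta}\mu\ge\mu_1$. Let $h=\theta_\mu\kappa^{-2}e^{-\eta\ell}$. By Lemma 3(c) and (13),
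$$w_0(u_0)\ge\kappa^{-2}\ge h,\qquad w_{j+1}\ge\mu_1P\min(w_j,h)\quad(j<\ell).$$
On $(1-\epsilon/4)W$ we have $I\le(1-\epsilon/4)\log\chi$. We can therefore fix an integer $J$ so large that $[-1,1]^2\subseteq(\epsilon/4)JW$ and
$$\mu_1^JP^J(z)\ge1\qquad\text{for all }z\in\mathbb Z^2\cap(1-\epsilon/4)JW.$$

Put $h_1=h\mu_1^{-J}$, and suppose that $w_j(v)\ge h_1$. Induction gives $w_{j+i}(v+z)\ge h_1\mu_1^iP^i(z)$ for all $z$ and $i\le J$, because this lower bound never exceeds $h$. So in $J$ layers, the bound $w\ge h_1$ moves by any lattice vector of $(1-\epsilon/4)JW$.

A lattice point $z\in(1-\epsilon/2)jJW$ is the sum of the $j$ vectors $\lfloor iz/j\rfloor-\lfloor(i-1)z/j\rfloor$, $1\le i\le j$. Each of these lies in $(1-\epsilon/4)JW$. Hence, for every multiple $\ell_1\le\ell$ of $J$,
$$w_{\ell_1}\ge h_1\quad\text{on }u_0+(1-\epsilon/2)\ell_1W.\tag{15}$$

*Step 2: the disagreement grows to constant size.* Fix $\alpha\in(0,\epsilon/8]$ with $[-2\alpha k,2\alpha k]^2\subseteq(\epsilon/4)W$. Choose a multiple $\ell_1$ of $J$ in $[(1-2\alpha)\ell,(1-\alpha)\ell]$. Then
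$$B_{\ell-\ell_1}(u)\subseteq u_0+(1-3\epsilon/4)\ell W\subseteq u_0+(1-\epsilon/2)\ell_1W.$$
On this box, (13) and (15) give $w_{\ell_1}\ge ce^{-2\eta\ell}q_{\ell_1}$. Take $\eta\le(\alpha/8)\log a$. Lemma 4 then gives $w_j\ge\theta_*q_j$ on $B_{\ell-j}(u)$ for all $j$ with $\ell_1+\alpha\ell/2\le j\le\ell$.

*Step 3: the similarity contracts.* For these $j$, let $\psi_j=\max_{B_{\ell-j}(u)}|\bar\rho_j|$. Note that $P(s\tilde s)\le(Pq\,P\tilde q)^{1/2}\le s'\tilde s'$. Combining Lemma 3(d), (8), (9) and Lemma 6 gives
$$\psi_{j+1}\le\beta\psi_j+C\big(1/\ell+\eta(\log L)^2\big).$$
There are at least $\alpha\ell/2-1$ such steps. Hence $|\bar\rho_\ell(u)|\le C(1/\ell+\eta(\log L)^2)$. By Lemma 1 and (9), the same bound holds for $|\rho_\ell(u)|$. ∎

## F Proof of Theorem 3

Here $\eta=0$, so the scale $T$ of Lemma 2 is comparable to $\ell$. Put $U_\ell=q_\ell^p$. Since $2p<3$ and $g\le r^2$, Lemma 3(e) and (8) give $|U_\ell-PU_{\ell-1}|\le C\,\mathcal V(s_{\ell-1})^p$. Lemma 2 and Jensen's inequality then give, for $\ell\ge2$,
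$$|U_\ell-PU_{\ell-1}|\le C\ell^{-p}A_TU_\ell,\qquad U_\ell\le CA_TU_\ell.\tag{16}$$

Let $\Sigma_\ell=\sum_uU_\ell(u)>0$ and $\Xi_\ell=\sum_u|u|^2U_\ell(u)$. Summing the first bound in (16) against $1$ and against $|u|^2$ yields
$$|\Sigma_\ell-\Sigma_{\ell-1}|\le C\ell^{-p}\Sigma_\ell,\qquad\Xi_\ell\le\Xi_{\ell-1}+C\Sigma_{\ell-1}+C\ell^{-p}(\Xi_\ell+\ell\Sigma_\ell).$$
Since $p>1$, the series $\sum\ell^{-p}$ converges. Hence $\Sigma_\ell$ has a finite positive limit, and $\Xi_\ell=O(\ell)$.

For the upper bound, Hölder's inequality and $1/(p-1)>1$ give
$$\sum_uq_\ell(u)\le(\ell\Sigma_\ell+\Xi_\ell)^{1/p}\Big(\sum_u(\ell+|u|^2)^{-1/(p-1)}\Big)^{1-1/p}\le C\ell^{1-1/p}.$$
For the lower bound, the second part of (16) gives $\sup U_\ell\le C/\ell$. Therefore
$$\sum_uq_\ell(u)\ge\Sigma_\ell\,(\sup U_\ell)^{1/p-1}\ge c\,\ell^{1-1/p}.$$
Finally, $p=(2\pi-1)/(2\pi-2)$, so $1-1/p=1/(2\pi-1)$. ∎
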